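# Global optimality for the nonnegative Burer–Monteiro factorization of k-means at width O(k)

Claude

*Autonomous unpublished manuscript*

**Abstract** The $k$-means semidefinite program is often solved through a nonnegative low-rank factor. The known guarantees for the resulting non-convex program concern stationarity, hold locally, or assume a benign landscape. We show that the program can be solved globally on every data set. With $O(k/\varepsilon^2)$ columns, independently of the number of points and of the dimension, our algorithm returns an exactly feasible factor whose value is within $1+\varepsilon$ of the best factor of any width. It runs in polynomial time for fixed $\varepsilon$. At least $\Omega(k/\varepsilon)$ columns are necessary. Once the width $r$ is of order $k/\varepsilon^3$, every feasible point is joined to a near-optimal one by a feasible path that never exceeds $1+3/r$ times the initial value.

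**Keywords** Non-convex · Burer–Monteiro factorization · Completely positive programming · Clustering

**Mathematics Subject Classification (2010)** 90C22 · 90C26 · 68W25 · 62H30

## 1 Introduction

Low-rank factorization makes large semidefinite programs fit in memory, at the price of convexity. We study this price for clustering. Given points $x_1,\dots,x_n\in\mathbb R^d$ and a number of clusters $k$, consider the program

$$\begin{cases}\min_{U\in\mathbb R^{n\times r}}\ h(U):=\langle H,UU^\top\rangle\\ UU^\top \mathbf 1=\mathbf 1\\ U\ge0,\quad \|U\|_F^2\le k,\end{cases}\tag{1}$$

where $H_{ij}=\frac12\|x_i-x_j\|^2$. We call $r$ the *width*. The optimal value is denoted by $v_r$, and $v_\infty:=\inf_r v_r$.

*Example 1* **(Peng–Wei relaxation)** The standard convex relaxation of $k$-means [17] is

$$v_{\rm sdp}:=\min\{\langle H,Z\rangle:\ Z\mathbf 1=\mathbf 1,\ \operatorname{tr}Z\le k,\ Z\ge0,\ Z\succeq0\}.\tag{2}$$

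Program (1) arises by writing $Z=UU^\top$ [8] and strengthening $Z\ge0$ to $U\ge0$ [13]. It is used for large-scale clustering [18,22,24] and for manifold learning [19].

Program (1) is a main example in the manuscript [2], which proposes a linearized augmented Lagrangian method and studies its convergence to stationarity. That analysis leaves two questions open. How large must $r$ be? Can the program be solved to global optimality?

Neither answer follows from the usual Burer–Monteiro theory, which does not allow sign constraints on the factor. For $r=k$, Program (1) is the $k$-means problem itself, which is NP-hard to approximate within some constant factor larger than one [4]. For $r=\infty$, it is a completely positive program, and Carathéodory's theorem only bounds the required width by $n+2$.

**Contributions.** We answer both questions without assumptions on the data or on the initialization.

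- A width of $O(k/\varepsilon^2)$ suffices to reach $(1+\varepsilon)v_\infty$, and a feasible factor with this value can be computed in polynomial time for fixed $\varepsilon$ (Theorem 1). Thus overparametrization by a constant factor turns an APX-hard program into one with an approximation scheme.
- At width $r\gtrsim k/\varepsilon^3$, every valley above the level $(1+\varepsilon)v_\infty$ has relative depth at most $3/r$ (Theorem 2).
- A width of $\Omega(k/\varepsilon)$ is necessary (Proposition 1).

Both theorems follow from one inequality (Lemma 3). If a feasible factor has relative optimality gap $\xi$, then two more columns lower its value by a fraction $\Omega(\xi^3/k)$, with all constraints kept exactly.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. To exclude trivial cases, we assume that $k\ge2$ and that there are more than $k$ distinct points. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest nonzero distances between points, and let $\Phi=D_{\max}/D_{\min}$.

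For nonzero $p\in\mathbb R^n_+$, define its mass, distribution and centroid by

$$m(p)=\mathbf 1^\top p,\qquad \nu(p)=\frac{p}{m(p)},\qquad \mu(p)=\frac{\sum_ip_ix_i}{m(p)}.$$

Its trace and cost are

$$\tau(p)=\frac{\|p\|^2}{m(p)},\qquad c(p)=\sum_ip_i\|x_i-\mu(p)\|^2,$$

with $\tau(0)=c(0)=0$. Both are continuous and positively homogeneous. The function $\tau$ is convex, hence subadditive. For every $z\in\mathbb R^d$,

$$\sum_ip_i\|x_i-z\|^2=c(p)+m(p)\|\mu(p)-z\|^2,\tag{3}$$

so $c$ is superadditive. For a matrix $P$ with columns $p_b$, we abbreviate $m_b,\nu_b,\mu_b$ and set $\tau(P)=\sum_b\tau(p_b)$ and $c(P)=\sum_bc(p_b)$. Zero columns are omitted from such sums.

**Soft Assignments.** We use the parametrization of doubly stochastic matrices from [23].

**Definition 1** The set of feasible assignments of width $r$ is

$$\mathcal P_r=\{P\in\mathbb R_+^{n\times r}:\ P\mathbf 1=\mathbf 1,\ \tau(P)\le k\}.$$

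For $P\in\mathcal P_r$, let $Z(P)=\sum_bp_bp_b^\top/m_b$.

The set $\mathcal P_r$ is compact and convex. The matrix $Z(P)$ is positive semidefinite and doubly stochastic, so $0\preceq Z(P)\preceq I$. Its trace is $\tau(P)$. The next result is proved in Appendix A.

**Lemma 1** *The map $u_b\mapsto p_b=(\mathbf 1^\top u_b)u_b$ is a homeomorphism from the feasible set of Program (1) onto $\mathcal P_r$, and $h(U)=c(P)$. The value $v_k$ is the optimal $k$-means cost, $v_\infty=v_{n+2}$, and $v_{\rm sdp}\le v_\infty\le2v_{\rm sdp}$. Every $P\in\mathcal P_r$ satisfies*

$$D_{\min}^2/2\le c(P)\le nD_{\max}^2/2.\tag{4}$$

For fixed centers $z_1,\dots,z_j$, the best assignment solves the second-order cone program

$$\min_{P\in\mathcal P_j}\ c(P;z_1,\dots,z_j):=\sum_{i,b}p_{ib}\|x_i-z_b\|^2.\tag{5}$$

By (3), $c(P)\le c(P;z_1,\dots,z_j)$. The uniform assignment has trace $1<k$, so Program (5) satisfies the ordinary Slater condition.

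**Merging Columns.** Replacing two columns by their sum preserves feasibility. The cheapest such merge is Ward's rule [20]. Appendix B bounds its cost.

**Lemma 2** *If a feasible $P$ has $j>k$ nonzero columns, then some two of them can be merged at an additional cost of at most $c(P)/(j-k)$.*

## 3 Algorithm & Convergence

### 3.1 Algorithm

The method repeatedly adds two centers and re-solves Program (5). New centers come from a small random set.

**Definition 2** Given $P$ and an integer $s$, let $g_i=\min_b\|x_i-\mu_b\|$. Draw $N=1300ks^4$ data points independently with probabilities proportional to $g_i^2$ (draw none if all $g_i$ vanish). These points and the centroids of $P$ form the *pool*. The *candidate set* $\mathcal C$ consists of all averages of $s$ pool elements, with repetitions allowed.

Throughout, $\gamma=10^{-8}$ and $C_0=128/\gamma$.

> **Input:** accuracy $\varepsilon\in(0,1]$, width $r$, failure probability $\omega\in(0,1)$.
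> Set $s=\lceil192/\varepsilon\rceil$, $T=\lceil r\log(n\Phi^2)\rceil$ and $R=\lceil\log_2((T+r)/\omega)\rceil$. Start from any feasible $P$ with at most $r/2$ columns, for example $P=\mathbf 1$.
>
> **Grow$(P)$:** Draw $R$ independent candidate sets. For every pair $z,z'$ in one of these sets, solve Program (5) with centers $z,z'$ and the centroids of $P$, to within a factor $1+\gamma\varepsilon^3/(8k)$. Among these solutions and $P$, return one with the least $c$, and discard its zero columns.
>
> 1. **Exchange.** Repeat $T$ times: compute Grow$(P)$, apply Ward's rule until at most $r/2$ columns remain, and replace $P$ by the result if its cost is lower.
> 2. **Growth.** Repeat $\lfloor r/4\rfloor$ times: $P\leftarrow$ Grow$(P)$.
> 3. **Output** the factor with columns $u_b=p_b/\sqrt{m_b}$, padded with zeros to width $r$.

*Remark 1* No iterate has more than $r$ columns. Between steps, $P$ may be replaced by any feasible point of no larger cost and width. A local solver for Program (1) can therefore be interleaved without affecting the guarantees.

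### 3.2 Convergence

The key estimate is proved in Appendix C.

**Lemma 3** *Let $P\in\mathcal P_j$ have nonzero columns with centroids $\mu_1,\dots,\mu_j$. Suppose that $\xi:=1-v_\infty/c(P)>0$ and $s\ge96/\xi$. With probability at least $1/2$, there exist $z,z'\in\mathcal C$ and $P^+\in\mathcal P_{j+2}$ such that*

$$c(P^+;\mu_1,\dots,\mu_j,z,z')\le\Big(1-\frac{4\gamma\xi^3}{k}\Big)c(P).\tag{6}$$

The two theorems below are derived from it in Appendix D.

**Theorem 1** *Let $r\ge C_0k/\varepsilon^2$. The output of the algorithm is feasible for Program (1) and, with probability at least $1-\omega$,*

$$h(U)\le(1+\varepsilon)v_\infty\le(1+\varepsilon)v_r.$$

*The algorithm solves $r^{O(1/\varepsilon)}\log^2(n\Phi/\omega)$ instances of Program (5), each with at most $nr$ variables. For fixed $\varepsilon$ and $\omega$, its number of arithmetic operations is polynomial in $n,d,r$ and $\log\Phi$. In particular, for every data set and every $r\ge C_0k$,*

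$$v_r\le\Big(1+\sqrt{C_0k/r}\Big)v_\infty.\tag{7}$$

**Theorem 2** *Let $\varepsilon\in(0,1]$ and $r\ge C_0k/\varepsilon^3$. From every feasible point $U_0$ of Program (1), there is a continuous feasible path $(U_\theta)_{\theta\in[0,1]}$ with*

$$h(U_1)\le(1+\varepsilon)v_\infty,\qquad \max_\theta h(U_\theta)\le\Big(1+\frac3r\Big)h(U_0).$$

The width must grow linearly in $k$ and at least linearly in $1/\varepsilon$, as shown in Appendix E.

**Proposition 1** *For every $k$ divisible by $4$ and every $r\ge k$, there is a data set with $v_r\ge\big(1+\frac{k}{2000r}\big)v_\infty$.*

*Remark 2* By Lemma 1, the output $UU^\top$ is within a factor $2+2\varepsilon$ of the optimum of Program (2). Whenever that relaxation is tight for $k$-means, the factor is $1+\varepsilon$.

*Remark 3* The main difficulty is to keep the bound $\|U\|_F^2\le k$ exactly. For $k+1$ tight and distant groups of points, raising this bound by one makes the optimal value almost zero. A violation of order $\varepsilon k$ therefore cannot be repaired afterwards at small relative cost.

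*Remark 4* The constants are not optimized and are far too large for practical use. The exact exponent of $k/r$ in (7), between $1/2$ and $1$, remains open. We do not claim that Program (1) has no spurious local minima, or that the method of [2] alone finds a global one.

## 4 Related Work

The method of [2] and the inexact augmented Lagrangian method of [18] address stationarity for Program (1) under regularity conditions. Such conditions are examined further in [25]. The closest results are those of Zhuang et al. [24] and Xu et al. [21]. The first proves local linear convergence near the planted solution of a well-separated Gaussian mixture. The second computes second-order points of a barrier formulation, and obtains global optimality by assuming that the landscape is benign. To our knowledge, Theorem 1 is the first approximation scheme for Program (1) on arbitrary data, and (7) is the first $(1+\varepsilon)$ width bound independent of $n$.

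Without sign constraints on the factor, a width of order the square root of the number of constraints gives global optimality for generic or smoothed instances [7,9]. For Max-Cut, local optima at width $r$ have relative error $O(1/r)$ [15]. Our results are a dimension-free counterpart for a nonnegative factor. Increasing the width step by step goes back to [8,12]. For homogeneous factorizations, [10] shows that a local minimum with a zero column is global. Lemma 3 is a quantitative statement of this kind under exact coupling constraints.

Bicriteria algorithms for $k$-means [1,14] also use more than $k$ centers. They do not solve Program (1), because a partition into $r$ clusters has $\|U\|_F^2=r$. They also compare with $v_k$ rather than with the smaller value $v_\infty$.

Our proof borrows two ideas. Sampling one atom of an optimal solution is the Maurey–Jones–Barron argument [5]. The candidate set combines sample means [11] with $D^2$-sampling [3], following [6]. The new part is the control of the trace in Steps 1–4 of Appendix C.

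## References

1. A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. *APPROX-RANDOM*, 2009.
2. Anonymous. A relaxation of the augmented Lagrange method. Manuscript.
3. D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.
4. P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.
5. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.
6. A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62, 2018.
7. N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73, 2020.
8. S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95, 2003.
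9. D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*, 2022.
10. B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.
11. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
12. M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20, 2010.
13. B. Kulis, A. C. Surendran, and J. C. Platt. Fast low-rank semidefinite programming for embedding and clustering. *AISTATS*, 2007.
14. K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward. A bi-criteria approximation algorithm for k-means. *APPROX-RANDOM*, 2016.
15. S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
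16. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
17. J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18, 2007.
18. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *NeurIPS*, 2019.
19. M. Tepper, A. M. Sengupta, and D. Chklovskii. Clustering is semidefinitely not that hard: nonnegative SDP for manifold disentangling. *JMLR*, 19, 2018.
20. J. H. Ward. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 58, 1963.
21. P. Xu, C.-Y. Hou, X. Chen, and R. Y. Zhang. Scalable second-order Riemannian optimization for K-means clustering. arXiv:2509.21675, 2025.
22. P. Xu, N. Koganti, V. Kindratenko, and X. Chen. GEM-KMeans: memory-efficient and accurate clustering on massive scale with GPU optimization. arXiv:2609.36074, 2026.
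23. Z. Yang, J. Corander, and E. Oja. Low-rank doubly stochastic matrix decomposition for cluster analysis. *JMLR*, 17, 2016.
24. Y. Zhuang, X. Chen, Y. Yang, and R. Y. Zhang. Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming. *ICLR*, 2024.
25. S. Zuo, Q. Lin, W. Liu, and Y. Xu. Constraint qualifications and regularity conditions for nonlinear constraint systems. arXiv:2611.00526, 2026.

## A Proof of Lemma 1

The inverse map is $u=p/\sqrt{m(p)}$. It is continuous at zero because $\|u\|^2\le m(p)$. We have $uu^\top\mathbf 1=p$, $\|u\|^2=\tau(p)$ and $u^\top Hu=c(p)$, which proves the first claim.

A column with entries in $[0,1]$ has trace at most $1$, so the trace constraint is void for $r=k$. Sending each point to its nearest centroid does not increase the cost. Hence $v_k$ is the $k$-means optimum.

Next apply the conic Carathéodory theorem to the vectors $(p_b,\tau(p_b),c(p_b))\in\mathbb R^{n+2}$. By homogeneity, it gives $v_\infty=v_{n+2}$. In particular, $v_\infty$ is attained.

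Let $X$ have rows $x_i^\top$. For symmetric $Z$ with $Z\mathbf 1=\mathbf 1$, we have $\langle H,Z\rangle=\operatorname{tr}(X^\top(I-Z)X)$. If $Z$ is feasible for Program (2), then $U=Z$ is feasible for Program (1), and $I-Z^2\preceq2(I-Z)$. Thus $v_\infty\le2v_{\rm sdp}$. The bound $v_{\rm sdp}\le v_\infty$ is immediate.

Finally, let $Z=Z(P)$, and let $G$ range over the $l\ge k+1$ groups of coinciding points. Then

$$k\ge\operatorname{tr}Z\ge\sum_G\frac{\mathbf 1_G^\top Z\mathbf 1_G}{|G|}\ge l-\sum_{i,j:\,x_i\ne x_j}Z_{ij}.$$

The last sum therefore lies in $[1,n]$, which gives (4). ∎

## B Proof of Lemma 2

By (3), merging columns $b$ and $b'$ adds $\|\mu_b-\mu_{b'}\|^2/(m_b^{-1}+m_{b'}^{-1})$ to the cost. Give this pair the weight $\langle p_b,p_{b'}\rangle(m_b^{-1}+m_{b'}^{-1})$. The total weight is

$$\sum_b\frac{\langle p_b,\mathbf 1-p_b\rangle}{m_b}=j-\tau(P)\ge j-k.$$

The weighted sum of the additional costs is

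$$\sum_i\frac12\sum_{b,b'}p_{ib}p_{ib'}\|\mu_b-\mu_{b'}\|^2=\sum_i\min_z\sum_bp_{ib}\|z-\mu_b\|^2\le c(P).$$

Some pair costs no more than the weighted average. ∎

## C Proof of Lemma 3

Write $c=c(P)$. Let $Q$ be a feasible assignment with nonzero columns $q_a$ and $c(Q)=v_\infty=(1-\xi)c$. The index $a$ always refers to a column of $Q$, and $b$ to a column of $P$. Set $Z=Z(P)$, $Z'=Z(Q)$ and

$$\eta=\frac{\xi}{1400},\qquad t=\frac{\eta^2}{3k},\qquad\Delta=k-\operatorname{tr}(ZZ')\ge0.$$

The matrix $[(1-t)P,\ tQ]$ is feasible and has cost $(1-t\xi)c$, but it has too many columns. We imitate it with one random new column. In expectation this exceeds the trace bound by $O(\eta t\Delta)$, and Step 1 lets us remove the excess at cost $O(\eta tc)$.

Define $W_{ab}=\langle\nu_a,p_b\rangle=m_b\langle\nu_a,\nu_b\rangle$. Then

$$\sum_bW_{ab}=1,\qquad\sum_am_aW_{ab}=m_b,\qquad\sum_bW_{ab}\nu_b=Z\nu_a,\tag{8}$$

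and

$$K:=\sum_{a,b}m_aW_{ab}\|\mu_a-\mu_b\|^2=\sum_{i,a,b}q_{ia}p_{ib}\|\mu_a-\mu_b\|^2\le2c(Q)+2c\le4c.\tag{9}$$

**Step 1: an assignment with smaller trace.** Let $P^\circ=Z'P$. Its rows sum to one, and its $b$th column $\sum_aW_{ab}q_a$ has mass $m_b$. Using $Z'^2\preceq Z'$, (3) and (9), we obtain

$$\tau(P^\circ)=\operatorname{tr}(Z'^2Z)\le k-\Delta,\qquad c(P^\circ;\mu_1,\dots,\mu_j)=c(Q)+K\le5c.\tag{10}$$

**Step 2: columns of $Q$ that are close to a column of $P$.** Define

$$\varphi_a(i)=\sum_bp_{ib}\|\nu_a-\nu_b\|^2,\qquad\Delta_a=\langle q_a+Zq_a,\varphi_a\rangle.$$

For $M\in\{I,Z\}$, expanding the square gives

$$\sum_a\langle Mq_a,\varphi_a\rangle=\tau(Q)+\tau(P)-2\operatorname{tr}(Z'MZ).$$

For $M=I$ this is at most $2\Delta$. For $M=Z$ it is at most $4\Delta$, because $Z^2\succeq2Z-I$ implies $\operatorname{tr}(Z'Z^2)\ge k-2\Delta$. Hence $\sum_a\Delta_a\le6\Delta$.

Call $a$ *close* if $\Delta_a\le5\eta\,\tau(q_a)$, and let $\mathcal A$ be the set of the remaining indices. Then

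$$\sum_{a\in\mathcal A}\tau(q_a)\le\frac{6\Delta}{5\eta}.\tag{11}$$

We claim that each close $a$ has a partner $b(a)$ such that

$$\sum_{a\notin\mathcal A}m_a\|\mu_a-\mu_{b(a)}\|^2\le330\eta c.\tag{12}$$

Fix a close $a$. Since $\mu_b-\mu_a=\sum_i(\nu_b-\nu_a)_i(x_i-\mu_a)$, the Cauchy–Schwarz inequality gives $\|\mu_a-\mu_b\|^2\le\chi_{ab}V_{ab}$, where

$$\chi_{ab}=\sum_i\frac{(\nu_a-\nu_b)_i^2}{(\nu_a+\nu_b+Z\nu_a)_i},\qquad V_{ab}=\sum_i(\nu_a+\nu_b+Z\nu_a)_i\|x_i-\mu_a\|^2,$$

and $0/0=0$. Let $S=\{i:(Z\nu_a)_i\ge\|\nu_a\|^2/2\}$. Then

$$\chi_{ab}\le\frac{2\|\nu_a-\nu_b\|^2}{\|\nu_a\|^2}+\sum_{i\notin S}(\nu_a+\nu_b)_i.$$

We have $(Z\nu_a)_i=\sum_bp_{ib}\langle\nu_b,\nu_a\rangle$. For $i\notin S$, it follows that

$$\frac{\|\nu_a\|^2}{2}<\sum_bp_{ib}\langle\nu_a-\nu_b,\nu_a\rangle\le\|\nu_a\|\sqrt{\varphi_a(i)},$$

so $4\varphi_a(i)>\|\nu_a\|^2$. Averaging over $b$ and using (8),

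$$\sum_bW_{ab}\chi_{ab}\le\frac{2\langle\nu_a,\varphi_a\rangle+4\langle\nu_a+Z\nu_a,\varphi_a\rangle}{\|\nu_a\|^2}\le\frac{6\Delta_a}{\tau(q_a)}\le30\eta.$$

Consequently,

$$\min_b\|\mu_a-\mu_b\|^2\le\Big(\sum_bW_{ab}\sqrt{\chi_{ab}V_{ab}}\Big)^2\le30\eta\sum_bW_{ab}V_{ab}.$$

By (3), (8) and (9), $\sum_{a,b}m_aW_{ab}V_{ab}=c(Q)+2(c+K)\le11c$. This proves (12).

**Step 3: a random assignment with one new column.** Let

$$\zeta_i=\sum_bp_{ib}\big(\nu_b(i)+\|\nu_b\|^2\big),\qquad\rho_a=\tau(q_a)+\langle q_a,\zeta\rangle,\qquad w_a=\frac{\eta^2}{\rho_a}.$$

Since $\sum_i\zeta_i=2\tau(P)$, we have $\sum_a\rho_a\le3k$. For $a\in\mathcal A$, split $q_a=q_a'+q_a''$, where

$$q_a''=\ell_a\circ q_a,\qquad\ell_{ia}=\min\{1,\ 4w_a(q_{ia}+m_a\zeta_i)\}.$$

The second part has little mass:

$$m(q_a'')\le4w_am_a\rho_a=4\eta^2m_a.\tag{13}$$

The first parts are sampled. Let the random vector $f$ equal $w_aq_a'$ with probability $t/w_a=\rho_a/(3k)$ for each $a\in\mathcal A$, and $0$ with the remaining probability. If $q'_{ia}\neq0$, then $4w_aq_{ia}<1$. Thus

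$$0\le f\le\tfrac14,\qquad\mathbb Ef=t\sum_{a\in\mathcal A}q_a'.$$

Put $e=f-\mathbb Ef$.

The second parts are handed to the old columns. We have $\sum_bW_{ab}\langle\nu_a,\nu_b\rangle=\nu_a^\top Z\nu_a\le\|\nu_a\|^2$. By Markov's inequality, the set $\{b:\langle\nu_a,\nu_b\rangle\le2\|\nu_a\|^2\}$ has weight at least $1/2$ under $W_{a\cdot}$. Let $\widetilde W_{a\cdot}$ be $W_{a\cdot}$ conditioned on this set, so that

$$\widetilde W_{ab}\le2W_{ab},\qquad\widetilde W_{ab}\le4m_b\|\nu_a\|^2.\tag{14}$$

Put $y_b=t\sum_{a\in\mathcal A}\widetilde W_{ab}q_a''$.

Let $\widehat P$ consist of the column $f$ and the $j$ columns

$$\hat p_b=\Big[p_b\circ\big(\tfrac12\mathbf 1-e\big)\Big]+\Big[\tfrac14p_b+y_b\Big]+\Big[\big(\tfrac14-t\big)p_b+t\sum_{a\notin\mathcal A:\ b(a)=b}q_a\Big].\tag{15}$$

Each bracket is nonnegative. The columns of $\widehat P$ add up to $(1-t)\mathbf 1+t\sum_aq_a=\mathbf 1$.

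**Step 4: the expected trace.** By subadditivity, we may treat the brackets in (15) separately.

Let $p$ be the first bracket. Then

$$\tau(p)=2\langle\nu_b,p\rangle-m(p)\|\nu_b\|^2+\frac{\|p-m(p)\nu_b\|^2}{m(p)}.$$

The first two terms are linear in $p$ and together have mean $\tau(p_b)/2$. In the last term, $m(p)\ge m_b/4$, and the $i$th entry of $p-m(p)\nu_b$ is $-p_{ib}(e_i-\langle\nu_b,e\rangle)$. As $f\ge0$,

$$\mathbb E(e_i-\langle\nu_b,e\rangle)^2\le\mathbb E(f_i-\langle\nu_b,f\rangle)^2\le\mathbb Ef_i^2+\sum_l\nu_b(l)\,\mathbb Ef_l^2.$$

Summing over $b$, the expected trace of the first brackets exceeds $\tau(P)/2$ by at most

$$4\sum_i\zeta_i\,\mathbb Ef_i^2=t\sum_{a\in\mathcal A}\sum_i4w_a\zeta_i\,q_{ia}'^2\le t\sum_{a\in\mathcal A}\sum_i\frac{\ell_{ia}q_{ia}'^2}{m_a}.\tag{16}$$

Here we used that $\ell_{ia}\ge4w_am_a\zeta_i$ whenever $q_{ia}'\ne0$.

The new column has $\mathbb E\tau(f)=t\sum_{a\in\mathcal A}\tau(q_a')$. By (13), the sum of this and (16) is at most

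$$t\sum_{a\in\mathcal A}\sum_i\frac{(1+\ell_{ia})(1-\ell_{ia})^2q_{ia}^2}{(1-4\eta^2)m_a}\le t(1+5\eta^2)\sum_{a\in\mathcal A}\tau(q_a).$$

The second bracket has mass at least $m_b/4$, so its trace is at most

$$\tfrac14\tau(p_b)+\Big\langle\frac{y_b}{m_b},\,2p_b+4y_b\Big\rangle.$$

By (14), $y_b/m_b\le4t\sum_{a\in\mathcal A}\|\nu_a\|^2q_a''$ entrywise. Also $\sum_b(2p_b+4y_b)\le(2+4t)\mathbf 1\le3\cdot\mathbf 1$. By (13), the second brackets thus contribute at most

$$\tfrac14\tau(P)+48\eta^2t\sum_{a\in\mathcal A}\tau(q_a).$$

The third brackets contribute at most $(\frac14-t)\tau(P)+t\sum_{a\notin\mathcal A}\tau(q_a)$. Adding up and using (11),

$$\mathbb E\tau(\widehat P)\le(1-t)\tau(P)+t\tau(Q)+53\eta^2t\sum_{a\in\mathcal A}\tau(q_a)\le k+64\eta t\Delta.\tag{17}$$

**Step 5: the expected cost.** Give $\hat p_b$ the center $\mu_b$. For now, give $f$ its own centroid. We have

$$\mathbb E\hat p_b=(1-t)p_b+y_b+t\sum_{a\notin\mathcal A:\ b(a)=b}q_a.$$

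By (3) and (12), the close columns contribute at most $t\sum_{a\notin\mathcal A}c(q_a)+330\eta tc$ to the cost. The new column satisfies

$$\mathbb Ec(f)\le t\sum_{a\in\mathcal A}\sum_iq'_{ia}\|x_i-\mu_a\|^2.$$

For the vectors $y_b$, we use

$$\|x_i-\mu_b\|^2\le(1+6\eta)\|x_i-\mu_a\|^2+\Big(1+\frac1{6\eta}\Big)\|\mu_a-\mu_b\|^2.$$

By (9), (13) and (14), $\sum_{a\in\mathcal A,b}\widetilde W_{ab}\,m(q_a'')\|\mu_a-\mu_b\|^2\le32\eta^2c$. Hence $f$ and the $y_b$ together contribute at most $t\sum_{a\in\mathcal A}c(q_a)+12\eta tc$. The expected cost is therefore at most

$$(1-t\xi+342\eta t)\,c.\tag{18}$$

**Step 6: moving the new center into $\mathcal C$.** Fix a nonzero value of $f$, with mass $m$, distribution $\nu$ and centroid $\mu$. By (3), the best candidate adds $E(f):=m\operatorname{dist}(\mu,\mathcal C)^2$ to the cost. Set $E(0)=0$.

Call $i$ *far* if $g_i^2>tc/(sm)$. Since $\sum_ig_i^2\le c$ and $f_i\le1$, each draw in Definition 2 selects a given far index $i$ with probability at least $(t/s)\nu(i)$. A draw can thus be generated as follows. Toss a coin with success probability $t/s$. On success, pick $I\sim\nu$ and output $I$ if it is far. In all other cases, output a sample from the residual distribution. (If all $g_i$ vanish, no index is far and the coins are only auxiliary.)

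Our parameters give $N\ge2s^2/t$. By Chebyshev's inequality, there are fewer than $s$ successes with probability at most $2/s$.

Suppose there are at least $s$ successes. The first $s$ of them give independent indices $I_1,\dots,I_s\sim\nu$. Each $x_{I_l}$ is within distance $\sqrt{tc/(sm)}$ of a pool element, namely itself or its nearest centroid. The average $z$ of these pool elements is a candidate, and

$$m\,\mathbb E\|z-\mu\|^2\le\frac{2c(f)}s+\frac{2tc}s.$$

Otherwise we use the centroids of $P$, which are always candidates. They give $E(f)\le2c(f)+2\sum_if_ig_i^2$. Combining the two cases,

$$\mathbb E_{\mathcal C}E(f)\le\frac1s\Big(6c(f)+4\sum_if_ig_i^2+2tc\Big).$$

Since $\mathbb Ec(f)\le tc$ and $\mathbb Ef\le t\mathbf 1$, the average of this bound over $f$ is at most $12tc/s$. With probability at least $1/2$ over $\mathcal C$, we therefore have

$$\mathbb E_fE(f)\le\frac{24tc}s\le\frac{t\xi c}4.\tag{19}$$

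Fix such a set $\mathcal C$, and give each value of $f$ its best candidate as center.

**Step 7: restoring feasibility.** Let $\delta=64\eta t$ and $\widetilde P=(1-\delta)\widehat P+\delta P^\circ$, where $P^\circ$ is padded with a zero column. By convexity, (10) and (17),

$$\mathbb E\tau(\widetilde P)\le(1-\delta)(k+\delta\Delta)+\delta(k-\Delta)\le k.$$

By (10), (18) and (19), the expected cost of $\widetilde P$ with the chosen centers is at most

$$\Big(1-\frac{3t\xi}4+662\eta t\Big)c\le\Big(1-\frac{t\xi}4\Big)c\le\Big(1-\frac{4\gamma\xi^3}k\Big)c.$$

The matrix $\widetilde P$ has finitely many outcomes. Among all distributions on these outcomes with mean trace at most $k$, minimize the mean cost. This linear program has two constraints besides nonnegativity, so some minimizer is supported on at most two outcomes.

Form the corresponding convex combination, adding the old columns and keeping the two new columns separate. Its rows sum to one, and its trace is at most $k$ by convexity. The cost with fixed centers is linear. The resulting $P^+\in\mathcal P_{j+2}$ therefore satisfies (6). ∎

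## D Proofs of Theorems 1 and 2

**Proof of Theorem 1.** All iterates are feasible and have at most $r$ columns. Consider a call of Grow whose input has gap $\xi\ge\varepsilon/2$. By Lemma 3, except with probability $2^{-R}$, it multiplies the cost by at most

$$\Big(1-\frac{4\gamma\xi^3}k\Big)\Big(1+\frac{\gamma\xi^3}k\Big)\le1-\frac{\gamma\xi^3}k.\tag{20}$$

With probability at least $1-\omega$, this holds in all such calls. We work on that event.

In the exchange phase, suppose that $c(P)\ge2v_\infty$. Then $\xi\ge1/2$, and (20) is at most $e^{-16/r}$ because $r\ge128k/\gamma$. At most two merges follow. By Lemma 2, together they multiply the cost by at most $e^{2/(r/2-k)}\le e^{8/r}$. The iteration thus gains a factor $e^{-8/r}$. By (4), the initial cost is at most $n\Phi^2v_\infty$. The phase therefore ends with $c(P)\le2v_\infty$.

In the growth phase, the gaps $\xi_l$ are nonincreasing and $\xi_0\le1/2$. While $\xi_l>\varepsilon/2$, (20) gives $\xi_{l+1}\le\xi_l-\gamma\xi_l^3/(2k)$, and hence

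$$\xi_{l+1}^{-2}\ge\xi_l^{-2}+\gamma/k.$$

Since $\lfloor r/4\rfloor\gamma/k\ge16/\varepsilon^2$, the final gap is at most $\varepsilon/2$. Thus $h(U)\le v_\infty/(1-\varepsilon/2)\le(1+\varepsilon)v_\infty$. Taking $\varepsilon=\sqrt{C_0k/r}$ proves (7).

The number of convex programs is at most $(T+r)R(N+r)^{2s}$, and $N=r^{O(1)}$. Each program has a known strictly feasible point. Its cost coefficients are at most $D_{\max}^2$, and its value is at least $D_{\min}^2/2$. An interior-point method [16] therefore finds a feasible point of the required relative accuracy in $\operatorname{poly}(n,r,\log\Phi)$ operations. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to build the path in $\mathcal P_r$. While $c(P)>(1+\varepsilon)v_\infty$, we repeat two moves.

First, merge columns until at least two are zero. By Lemma 2, this multiplies the cost by at most $1+2/(r-k-1)\le1+3/r$. Each merge is carried out continuously by moving one column gradually into the other. This path is feasible by convexity. By superadditivity, its cost never exceeds that of the completed merge.

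Merging does not lower the cost, so the gap is still at least $\varepsilon/2$. Second, move along the segment to the point $P^+$ of Lemma 3, using two zero columns for the new centers. The segment is feasible. The cost with fixed centers is affine along it and bounds $c$ from above, so $c$ never exceeds its value at the start of the segment. At the end, the cost has been multiplied by at most $1-\gamma\varepsilon^3/(2k)\le1-64/r$.

Each round thus multiplies the cost by at most $1-61/r$, and stays below $1+3/r$ times its starting value. Since $v_\infty>0$, finitely many rounds suffice. ∎

## E Proof of Proposition 1

**One block.** Let $M=2d^22^d$. Take $2d^2$ copies of each vertex of $\{\pm1\}^d$, which gives $M$ *cube points*. Add $2^d$ copies of each *outlier* $\pm d\,e_l$, where $e_1,\dots,e_d$ is the standard basis. Let $\mathbb E$ denote the average over cube points. For a column $p$, set

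$$\bar m=\frac{m(p)}M,\qquad A=\mathbb E[px],\qquad B=\frac1M\sum_{\rm outliers}p_ix_i,\qquad\sigma=\frac1M\sum_{\rm outliers}p_i^2.$$

Then $\tau(p)=(\mathbb Ep^2+\sigma)/\bar m$. For any nonnegative $P$ with unit row sums,

$$\frac{c(P)}M=2d-G(P),\qquad G(P):=\sum_b\frac{\|A_b+B_b\|^2}{\bar m_b}.$$

Consider first the $2d$ columns indexed by $(l,\pm)$. Such a column equals $(1\pm\langle x,e_l\rangle)/(2d)$ at a cube point $x$, equals $1$ at the copies of $\pm d\,e_l$, and vanishes at the other outliers. These columns add up to $\mathbf 1$. Each has $\bar m=(d+1)/(2d^2)$ and $\mathbb Ep^2+\sigma=\|A+B\|^2=d^{-2}$. Hence

$$\tau(P)=G(P)=\frac{4d}{d+1}.\tag{21}$$

Now let $p$ be an arbitrary column. We have

$$\|B\|^2\le\sigma/2,\qquad\|A\|^2\le\mathbb Ep^2-(\mathbb Ep)^2,\qquad\|A\|^4\le3(\mathbb Ep)^2\,\mathbb Ep^2.$$

The first bound follows from Cauchy–Schwarz and $p\ge0$. The second is Bessel's inequality. The third follows from Hölder's inequality and $\mathbb E\langle\theta,x\rangle^4\le3$ for unit vectors $\theta$.

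If $\|A\|\le3\,\mathbb Ep$, then $2\langle A,B\rangle\le6\bar m\|B\|$. Otherwise $\|A\|^2\le\mathbb Ep^2/3$ and $(\mathbb Ep)^2\le\mathbb Ep^2/27$, and we use $\|A+B\|^2\le2\|A\|^2+2\|B\|^2$. In both cases,

$$\frac{\|A+B\|^2}{\bar m}\le\tau(p)-\frac{(\mathbb Ep)^2}{\bar m}+6\|B\|.$$

Sum this over $j$ columns with unit row sums. We have $\sum_b\mathbb Ep_b=1$, $\sum_b\bar m_b=1+1/d$ and $\sum_b\|B_b\|^2\le1/(2d)$. By Cauchy–Schwarz,

$$G(P)\le\tau(P)-\frac d{d+1}+\sqrt{\frac{18j}d}.\tag{22}$$

**Many blocks.** Take $q=k/4$ translates of the block, with $d=\lceil72r/q\rceil$. Then $288\le d\le292r/k$. By (21),

$$\frac{v_\infty}M\le q\Big(2d-\frac{4d}{d+1}\Big).\tag{23}$$

Let the distances between the blocks tend to infinity. The values $v_r$ stay bounded, because one column per block is feasible. In any limit point of minimizers, each column is therefore supported in a single block. Dropping the nonnegative terms of $h$ that join different blocks, and summing (22) over the blocks, we obtain

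$$\liminf\frac{v_r}M\ge q\Big(2d-4+\frac d{d+1}-\sqrt{\frac{18r}{qd}}\Big).$$

This exceeds the right-hand side of (23) by at least $q\big(\frac12-\frac5{d+1}\big)>0.48q$. For sufficiently distant blocks, it follows that

$$\frac{v_r}{v_\infty}\ge1+\frac{0.24}d\ge1+\frac k{2000r}.\qquad∎$$
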